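\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Efficient Distribution Learning under Sparse Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case rates for learning a distribution from $n$ samples deteriorate quickly with the dimension. Goyal and P\'oczos recently showed that when the target is drawn from a $k$-sparse prior with bounded likelihood ratios, the Bayes risk in total variation is $O(\sqrt{k\log n/n})$. Their proof takes several pages and rests on the theory of posterior contraction. We prove the theorem in about half a page, using Pinsker's inequality, the chain rule for relative entropy, and one application of the definition of sparsity. The proof constructs no cover, sieve or test. It gives explicit constants for every $n$ and $k$, and it needs no assumption on likelihood ratios. We also give a short proof of the accompanying $\Omega(\sqrt{k/n})$ lower bounds. A separate argument removes the logarithm from the upper bound, so that $\sqrt{k/n}$ is the exact rate.
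\end{abstract}

\section{Introduction}
For smooth densities on $\R^d$, the minimax error of learning from $n$ samples is of order $n^{-1/\Theta(d)}$, and generative models are known to attain such rates up to logarithmic factors \citep{liang21,oko23}. These guarantees say little when $d$ is large. \citet{gp26} proposed averaging the error over a prior instead. They call a prior $k$-sparse if, roughly, an $\epsilon$ fraction of the mass of any set lies in a subset whose diameter is smaller by a factor $\epsilon^{1/k}$. Their main result (their Theorem 5.2) states that a $k$-sparse prior admits an estimator with Bayes risk $O(\sqrt{k\log n/n})$ in total variation (TV), provided that the likelihood ratios between its distributions are bounded by a constant $b_{lr}$ and $n=\omega(b_{lr})$. They complement it with lower bounds of order $\sqrt{k/n}$.

Their proof of the upper bound follows the posterior contraction method of \citet{ggv00}. It builds a sieve by a greedy covering, imports a theorem on the existence of tests and a lower bound on the marginal likelihood, and runs a second greedy construction to show that most targets have neighborhoods of large prior mass. It then converts the contracting posterior into a point estimate.

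In this work, we show that all of these steps can be omitted. Our estimator is the average of the Bayesian predictive distributions, and the analysis consists of two observations. First, for any prior $\mcP$ and any set $\B$ of targets, the average error of this estimator over $\B$ is at most
\begin{align*}
    \diam(\B)+\sqrt{\frac{\log(1/\mcP(\B))}{2n}}.
\end{align*}
Second, sparsity applies to every set, and so to \emph{the set of targets on which the estimator performs badly}. If that set had appreciable mass, it would contain a subset of tiny diameter and non-negligible mass, and the first observation says that the estimator performs well on such a subset.

\subsection{Summary of Key Contributions}
\begin{enumerate}
    \item \textbf{A short proof of the upper bound:} Theorem \ref{thm:ub} contains Theorem 5.2 and Corollary 5.2.1 of \citet{gp26}, without their hypotheses on likelihood ratios. Its proof is our main contribution. It is given in full in Section \ref{sec:ub} and uses no other result of either paper.
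    \item \textbf{A short proof of the lower bounds:} Theorem \ref{thm:lb} recovers their TV and Wasserstein lower bounds together. The testing argument is classical. The simplification is that any prior with at most $2^k$ atoms is $k$-sparse in every metric, which replaces the volume estimates and Ahlfors regularity used before.
    \item \textbf{The exact rate:} Theorem \ref{thm:sharp} closes the logarithmic gap between the two bounds. This is an addition to the original result, and its proof in Appendix \ref{sec:sharp} is independent of the rest.
\end{enumerate}

\subsection{Related Work}
\textbf{Averaged Predictive Distributions.} Our estimator, and its analysis by the chain rule, go back to \citet{barron87}; see also \citet{yb99} and \citet[Proposition 1]{mh12}. This is the closest earlier argument. It fixes one target and requires prior mass on a Kullback--Leibler (KL) neighborhood of it. The rate-distortion bounds of \citet{jvr24} average over the prior, and also measure distortion in KL divergence. Sparsity only supplies sets that are small in TV, whose members can be at infinite KL divergence from each other. We therefore apply the chain rule to the mixture over $\B$ in place of a fixed target. The predictive distributions of this mixture stay close to $\B$ by convexity, an observation used by \citet{walker04} for Hellinger balls.

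\textbf{Concentration by Conditioning.} Conditioning on an event, bounding the resulting divergence by the logarithm of its inverse probability, and applying the chain rule with Pinsker's inequality is the method of \citet{marton86,marton96} for concentration of measure. The first step of our proof is this method, applied to an event about the target. What we add is its combination with sparsity of the level sets of the risk.

\textbf{Estimation by Covers and Tests.} Likelihood ratio conditions can also be avoided with the minimum distance estimator of \citet{yatracos85} or the test-based posteriors of \citet{baraud21}. In particular, one could apply the former to the cover in Theorem 3.2 of \citet{gp26}. That route keeps the greedy covering and adds a uniform deviation bound over a list of candidates tuned to the sparsity parameters. The proof of Theorem \ref{thm:ub} needs neither. Our appendix does use a partition. It combines the localization idea of \citet{lecam73} and \citet{birge83} with square roots of prior masses, as in \citet{walker04}.

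\section{Problem Statement and Notation}\label{sec:ps}
Let $\mcX\subseteq\R^d$ be a Borel set, let $\D$ be a set of distributions on $\mcX$, and let $\mcP$ be a known prior on $\D$. A target $\pi\sim\mcP$ is drawn, and we observe $\bX=(X_1,\ldots,X_n)$, whose entries are i.i.d.\ from $\pi$ given $\pi$. An estimator $\hpi_n$ maps $\bX$ to a distribution on $\mcX$. Its Bayes risk under a distance $\rho$ is
\begin{align*}
    R_{Bayes}(\hpi_n;\mcP)=\E[\rho(\hpi_n,\pi)],
\end{align*}
where the expectation is over both $\pi$ and $\bX$. We write $\rho_{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|\le 1$ for the TV distance, $\rho_{W1}$ for the Wasserstein-1 distance, and $D_{KL}$ for the KL divergence. Logarithms are natural.

As usual, the maps $\pi\mapsto\pi(S)$ are measurable for Borel $S$, and subsets of $\D$ are understood to be measurable. The supremum defining $\rho_{TV}$ can be restricted to a fixed countable algebra generating the Borel sets. Hence the TV distances below are measurable, and an almost sure bound for each $S$ gives an almost sure bound on $\rho_{TV}$.

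We use two textbook facts \citep{pw25}. \emph{Pinsker's inequality} states that $\rho_{TV}(\mu,\nu)\le\sqrt{D_{KL}(\mu\|\nu)/2}$. The \emph{chain rule} states that if $P,Q$ are laws on $\mcX^n$, and $p_t,q_t$ are the respective conditional laws of $X_t$ given $X_1,\ldots,X_{t-1}$, then
\begin{align*}
    D_{KL}(Q\|P)=\sum_{t=1}^n\E_{\bX\sim Q}[D_{KL}(q_t\|p_t)].
\end{align*}

\section{Sparse Dimension}\label{sec:sparse}
We recall the notion of sparsity, keeping track of its constant. Write $\diam(\A)=\sup_{\mu,\nu\in\A}\rho(\mu,\nu)$, with $\diam(\emptyset)=0$.

\begin{definition}[Sparse Dimension \citep{gp26}]\label{def:sparse}
    Let $k>0$. The prior $\mcP$ is $k$-sparse under $\rho$ with constant $c$ if, for all $\A\subseteq\D$ and $\epsilon\in(0,1]$, some $\B\subseteq\A$ has
    \begin{align*}
        \mcP(\B)\ge\epsilon\,\mcP(\A)\qquad\text{and}\qquad\diam(\B)\le c\,\epsilon^{1/k}\diam(\A).
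    \end{align*}
\end{definition}

Increasing $c$ preserves this property, so we always take $c\ge1$. The following example is all that the lower bounds require.

\begin{lemma}\label{lem:finite}
    A prior supported on $N$ distributions is $k$-sparse with constant $N^{1/k}$, for every $k>0$ and every (pseudo-)metric.
\end{lemma}
\begin{proof}
    If $\epsilon\ge1/N$, take $\B=\A$. Otherwise let $\B$ consist of the heaviest atom in $\A$, or be empty if $\A$ contains no atom.
\end{proof}

\section{Lower Bounds using Sparse Dimension}\label{sec:lb}
The next statement contains Theorems 4.2 and 4.3 of \citet{gp26}. We use the same perturbations of a uniform distribution as they do. Following \citet{assouad83}, we treat one coordinate at a time, which avoids Fano's inequality and the Varshamov--Gilbert bound.

\begin{theorem}\label{thm:lb}
    Let $n\ge k\ge2$, and suppose that $\mcX$ contains $\lfloor k\rfloor$ points at pairwise distances at least $r_{min}>0$. There is a prior, $k$-sparse with constant $2$ under both $\rho_{TV}$ and $\rho_{W1}$, for which every estimator satisfies
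    \begin{align*}
        \E[\rho_{TV}(\hpi_n,\pi)]\ge\frac{1}{46}\sqrt{\frac kn}
        \qquad\text{and}\qquad
        \E[\rho_{W1}(\hpi_n,\pi)]\ge\frac{r_{min}}{46}\sqrt{\frac kn}.
    \end{align*}
\end{theorem}
\begin{proof}
    Put $m=\lfloor k/2\rfloor\ge k/4$ and $\delta=\sqrt{m/(8n)}\le1/4$. Label $2m$ of the points $y_1,z_1,\ldots,y_m,z_m$. For $\sigma\in\{-1,1\}^m$, let $\pi_\sigma$ give mass $(1+\delta\sigma_i)/(2m)$ to $y_i$ and $(1-\delta\sigma_i)/(2m)$ to $z_i$. Draw $\sigma$ uniformly. This prior is $k$-sparse with constant $2$ by Lemma \ref{lem:finite}.

    Let $(\rho,a)$ be either $(\rho_{TV},1)$ or $(\rho_{W1},r_{min})$, and let $H$ be the Hamming distance. We have $\rho_{TV}(\pi_\sigma,\pi_\tau)=\delta H(\sigma,\tau)/m$, and every coupling moves at least this much mass by at least $r_{min}$. So $\rho(\pi_\sigma,\pi_\tau)\ge a\delta H(\sigma,\tau)/m$ in both cases. If $\hat\sigma$ minimizes $\rho(\hpi_n,\pi_{\hat\sigma})$, the triangle inequality gives
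    \begin{align*}
        2\rho(\hpi_n,\pi_\sigma)\ge\rho(\pi_{\hat\sigma},\pi_\sigma)\ge a\delta H(\hat\sigma,\sigma)/m.
    \end{align*}
    When $\sigma$ and $\tau$ differ in a single coordinate,
    \begin{align*}
        D_{KL}(\pi_\sigma^{\otimes n}\|\pi_\tau^{\otimes n})=\frac{n\delta}{m}\log\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}{m}=\frac12,
    \end{align*}
    so $\rho_{TV}(\pi_\sigma^{\otimes n},\pi_\tau^{\otimes n})\le1/2$ by Pinsker's inequality. Thus, even given the other coordinates, any guess of $\sigma_i$ is wrong with probability at least $(1-1/2)/2=1/4$. Hence $\E[H(\hat\sigma,\sigma)]\ge m/4$, and the risk is at least $a\delta/8\ge(a/46)\sqrt{k/n}$.
\end{proof}

\section{Upper Bounds using Sparse Dimension}\label{sec:ub}
We now prove the main theorem. From here on, $\rho=\rho_{TV}$. Let $p_t$ be the conditional law of $X_t$ given the earlier samples, and let $\hpi_n$ be the average of these predictive distributions:
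\begin{align}\label{eq:est}
    p_t(S)=\E[\pi(S)\mid X_1,\ldots,X_{t-1}],\qquad \hpi_n=\frac1n\sum_{t=1}^np_t.
\end{align}

\begin{theorem}\label{thm:ub}
    Let $\mcP$ be $k$-sparse under $\rho_{TV}$ with constant $c\ge1$. For every $n\ge1$, the estimator in Equation \ref{eq:est} satisfies
    \begin{align*}
        R_{Bayes}(\hpi_n;\mcP)\le\sqrt{\frac{k\log(cn)}{2n}}+\frac{2}{\sqrt n}.
    \end{align*}
    In particular, $R_{Bayes}(\hpi_n;\mcP)\le3\sqrt{k\log n/n}$ whenever $n\ge\max\{c,e^{1/k}\}$.
\end{theorem}
\begin{proof}
    Let $L(\pi)=\E[\rho(\hpi_n,\pi)\mid\pi]$ be the risk at the target $\pi$.

    \medskip\noindent\textbf{Step 1: The average risk over a set.}
    Fix $\B\subseteq\D$ with $\mcP(\B)>0$, and write $\E_\B$ for expectation given $\pi\in\B$. Let $P$ be the law of $\bX$, and let $Q$ be its law given $\pi\in\B$. Under $Q$, the conditional law of $X_t$ given the earlier samples is $q_t(S)=\E_\B[\pi(S)\mid X_1,\ldots,X_{t-1}]$. Since $Q\le P/\mcP(\B)$ as measures, the chain rule gives
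    \begin{align*}
        \sum_{t=1}^n\E_\B[D_{KL}(q_t\|p_t)]=D_{KL}(Q\|P)\le\log\frac1{\mcP(\B)}.
    \end{align*}
    Given $\pi\in\B$, both $\pi(S)$ and $q_t(S)$ lie between $\inf_{\nu\in\B}\nu(S)$ and $\sup_{\nu\in\B}\nu(S)$, so $\rho(\pi,q_t)\le\diam(\B)$ almost surely. By the triangle inequality, and then by Pinsker's and Jensen's inequalities,
    \begin{align}\label{eq:set}
        \E_\B[L(\pi)]\le\frac1n\sum_{t=1}^n\E_\B[\rho(\pi,q_t)+\rho(q_t,p_t)]\le\diam(\B)+\sqrt{\frac{\log(1/\mcP(\B))}{2n}}.
    \end{align}

    \noindent\textbf{Step 2: Sparsity of the set where the risk is large.}
    Fix $s>0$ and let $\A=\{\pi:L(\pi)\ge1/n+s\}$. Since $\diam(\A)\le1$, Definition \ref{def:sparse} with $\epsilon=(cn)^{-k}$ gives $\B\subseteq\A$ with $\diam(\B)\le1/n$ and $\mcP(\A)\le(cn)^k\mcP(\B)$. As $L\ge1/n+s$ on $\B$, Equation \ref{eq:set} forces $\mcP(\B)\le e^{-2ns^2}$. Therefore
    \begin{align}\label{eq:tail}
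        \mcP(L\ge1/n+s)\le(cn)^ke^{-2ns^2}.
    \end{align}
    Put $s_0=\sqrt{k\log(cn)/(2n)}$. At $s=s_0+u$ with $u>0$, the right side is at most $e^{-2nu^2}$. Hence
    \[
        R_{Bayes}(\hpi_n;\mcP)=\E[L(\pi)]\le\frac1n+s_0+\int_0^\infty e^{-2nu^2}\,\dd u\le s_0+\frac2{\sqrt n}.\qedhere
    \]
\end{proof}

Theorem \ref{thm:ub} covers both regimes considered by \citet{gp26}, in which $k$ is fixed or grows with $n$. As in their proof, $c$ affects only the sample size at which the rate takes effect. Some dependence on $c$ is necessary: Theorem \ref{thm:lb} with $k=n$ gives a prior with risk at least $1/46$, and by Lemma \ref{lem:finite} this prior is $1$-sparse with a large constant.

Their consequences for sampling and for the Wasserstein distance also carry over. Choosing $t$ uniformly and drawing a point from $p_t$ samples exactly from $\hpi_n$, so the same bound holds for learning to sample. If $\mcX$ is bounded, the bound passes to $\rho_{W1}$ through $\rho_{W1}\le\diam(\mcX)\rho_{TV}$.

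We end with a refinement that goes beyond the original theorem. It uses a different estimator and is proved in Appendix \ref{sec:sharp}.

\begin{theorem}\label{thm:sharp}
    Let $\mcP$ be $k$-sparse under $\rho_{TV}$ with constant $c\ge1$. For every $n\ge1$, some estimator $\tilde\pi_n$ with values in $\D$ satisfies
    \begin{align*}
        R_{Bayes}(\tilde\pi_n;\mcP)\le7\sqrt{\frac{k\log(10c)+3}{n}}.
    \end{align*}
\end{theorem}

\section{Discussion and Future Work}
The upper bound for sparse priors follows from an inequality valid for every prior, together with sparsity of the level sets of the risk. The estimator has no tuning parameters, and Equation \ref{eq:tail} shows that it is accurate for all targets outside a set of exponentially small prior mass. The proof uses Definition \ref{def:sparse} only with the crude bound $\diam(\A)\le1$. Theorem \ref{thm:sharp} removes the logarithm by also applying the definition to sets of small diameter. Combined with Theorem \ref{thm:lb}, it shows that for fixed $c\ge2$, $n\ge k\ge2$ and $|\mcX|\ge k$, the optimal TV risk under the hardest $k$-sparse prior is $\Theta(\sqrt{k/n})$. We do not know whether the estimator in Equation \ref{eq:est} always attains this rate. Like \citet{gp26}, we assume that the prior is known and do not address computation.

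\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[Baraud(2021)]{baraud21}
Y.~Baraud. From robust tests to Bayes-like posterior distributions. arXiv:2107.12011, 2021.

\bibitem[Barron(1987)]{barron87}
A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, pages 85--91. Springer, 1987.

\bibitem[Birg\'e(1983)]{birge83}
L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem[Ghosal et~al.(2000)]{ggv00}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem[Goyal and P\'oczos(2026)]{gp26}
S.~Goyal and B.~P\'oczos. Sparse priors for efficient distribution learning. arXiv:2609.20883, 2026.

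\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Jeon and Van~Roy(2024)]{jvr24}
H.~J. Jeon and B.~Van~Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.

\bibitem[Le~Cam(1973)]{lecam73}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem[Liang(2021)]{liang21}
T.~Liang. How well generative adversarial networks learn distributions. \emph{J. Mach. Learn. Res.}, 22(228):1--41, 2021.

\bibitem[Martin and Hong(2012)]{mh12}
R.~Martin and L.~Hong. On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103, 2012.

\bibitem[Marton(1986)]{marton86}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.

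\bibitem[Marton(1996)]{marton96}
K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24:857--866, 1996.

\bibitem[Oko et~al.(2023)]{oko23}
K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Polyanskiy and Wu(2025)]{pw25}
Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem[Walker(2004)]{walker04}
S.~Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043, 2004.

\bibitem[Yang and Barron(1999)]{yb99}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem[Yatracos(1985)]{yatracos85}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13:768--774, 1985.

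\end{thebibliography}

\appendix
\section{Upper Bounds without the Logarithm}\label{sec:sharp}
This appendix is not needed for Theorem \ref{thm:ub}. It uses one further standard fact \citep{hoeffding63}: if $N$ is binomial with parameters $n$ and $p$, then $\E[e^{\lambda N}]\le\exp(\lambda np+n\lambda^2/8)$ for all real $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
    Define $r>0$ by $nr^2/2=k\log(10c)+3$. Since $4.5\sqrt2<7$, it suffices to achieve risk at most $4.5r$. We may assume that $r<1$.

    \medskip\noindent\textbf{Step 1: The estimator.}
    Start from $\D_1=\D$. While $\mcP(\D_i)>0$, consider the subsets of $\D_i$ of diameter at most $r$. Choose one, $\A_i$, whose mass $w_i$ is at least half the supremum of their masses, and put $\D_{i+1}=\D_i\setminus\A_i$. For $R\ge r$, Definition \ref{def:sparse} with $\epsilon=(r/(cR))^k$ shows that
    \begin{align}\label{eq:greedy}
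        \mcP(\A)\le2(cR/r)^kw_i\qquad\text{whenever }\A\subseteq\D_i\text{ and }\diam(\A)\le R.
    \end{align}
    In particular, $\mcP(\D_i)\le2(c/r)^kw_i$. So every $w_i$ is positive, and since $\sum_iw_i\le1$, the cells $\A_i$ cover $\D$ up to a null set.

    Fix $\nu_i\in\A_i$ and write $\rho_{ij}=\rho(\nu_i,\nu_j)$. Let $J$ be the index of the cell containing $\pi$, let $f_i=\Pr(J=i\mid\bX)$, and let $\hat J$ be the least index maximizing $f_i$. We output $\tilde\pi_n=\nu_{\hat J}$, whose error is at most $r+\rho_{J\hat J}$.

    \medskip\noindent\textbf{Step 2: Confusing two cells.}
    Suppose that $\Delta=\rho_{ij}-2r>0$. Choose $S$ with $\nu_i(S)-\nu_j(S)=\rho_{ij}$, and let $N$ count the samples in $S$. We have $\pi(S)\ge\nu_i(S)-r$ on $\A_i$ and $\pi(S)\le\nu_j(S)+r$ on $\A_j$. Conditioning on $\pi$, we obtain for $\lambda>0$ that
    \begin{align*}
        \E[f_ie^{-\lambda N}]\,\E[f_je^{\lambda N}]
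        =\E[\id(J=i)e^{-\lambda N}]\,\E[\id(J=j)e^{\lambda N}]
        \le w_iw_j\,e^{-\lambda n\Delta+n\lambda^2/4}.
    \end{align*}
    On the event $\hat J=j$ we have $f_i\le\sqrt{f_if_j}$. The Cauchy--Schwarz inequality and the choice $\lambda=2\Delta$ now give
    \begin{align}\label{eq:pair}
        \Pr(J=i,\hat J=j)=\E[f_i\,\id(\hat J=j)]\le\E\Big[\sqrt{f_if_j}\Big]\le\sqrt{w_iw_j}\,e^{-n\Delta^2/2}.
    \end{align}

    \noindent\textbf{Step 3: Summing over nearby cells.}
    Fix $\ell\ge1$ and put $K=2(2c(\ell+1))^k$. For a given $i$, let $I=\{j\ge i:\rho_{ij}\le\ell r\}$. For $j\in I$, let $T_j=\sum_{h\in I,\,h\ge j}w_h$. This is the mass of a subset of $\D_j$ lying within distance $(\ell+1)r$ of $\nu_i$, so $T_j\le Kw_j$ by Equation \ref{eq:greedy}. By telescoping,
    \begin{align*}
        \sum_{j\in I}\sqrt{w_j}\le\sqrt K\sum_{j\in I}\frac{w_j}{\sqrt{T_j}}
        \le2\sqrt K\sum_{j\in I}\Big(\sqrt{T_j}-\sqrt{T_j-w_j}\Big)\le2\sqrt{KT_i}\le2K\sqrt{w_i}.
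    \end{align*}
    Multiply by $\sqrt{w_i}$, sum over $i$, and double to account for the pairs with $j<i$. This gives
    \begin{align}\label{eq:count}
        \sum_{i,j:\,\rho_{ij}\le\ell r}\sqrt{w_iw_j}\le4K=8(2c(\ell+1))^k.
    \end{align}

    \noindent\textbf{Step 4: Summing over distances.}
    For an integer $u\ge1$, Equations \ref{eq:pair} and \ref{eq:count} with $\ell=u+3$ yield
    \begin{align*}
        \Pr\big((u+2)r<\rho_{J\hat J}\le(u+3)r\big)\le8(2c(u+4))^ke^{-nr^2u^2/2}\le8e^{-3u}.
    \end{align*}
    The last step uses $2c(u+4)\le(10c)^u$, $u^2\ge u$, and the definition of $r$. We conclude that
    \[
        R_{Bayes}(\tilde\pi_n;\mcP)\le r+\E[\rho_{J\hat J}]\le4r+8r\sum_{u\ge1}ue^{-3u}\le4.5r.\qedhere
    \]
\end{proof}

\end{document}
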